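\documentclass[a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\AU}{\ensuremath{\mathrm{AU}}}
\newcommand{\FAU}{\ensuremath{\mathrm{FAU}}}
\newcommand{\FAUp}{\ensuremath{\mathrm{FAU}^{+}}}
\newcommand{\sy}[1]{\mathsf{#1}}
\newcommand{\bS}{\mathbf{\Sigma}^0}
\newcommand{\bP}{\mathbf{\Pi}^0}
\newcommand{\bD}{\mathbf{\Delta}^0}
\newcommand{\Sip}{\mathrm{Sip}}

\title{Interpolation and the\\ Almost Uninterpreted Fragment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A model checker that works with quantified array formulas needs a fragment in which it can write its interpolants.
Hoenicke and Schindler showed that the array property fragment is too small, and named the almost uninterpreted fragment of Ge and de~Moura as a possible replacement.

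We show that, over linear integer arithmetic with divisibility, this fragment is not closed under interpolation either, even for inputs from its decidable finite part.
The finite part becomes closed under interpolation, and stays decidable, if guards may depend on variables of lower stratification level.
We then determine the worst-case number of quantifier blocks for problems with $n$ levels and free functions of any arity.
It is exactly $n+1$ if every first-order interpolant is accepted, and exactly $2n$ if the interpolant must lie in the extended fragment.
The bound $2n$ is reached by problems that have a $\forall\exists$-interpolant outside the fragment.
\end{abstract}

\section{Introduction}

Interpolation lets a model checker turn the refutation of an error path into assertions about program states~\cite{McM06}.
These assertions go back to the solver in later queries, so they should belong to a fragment that the solver understands.
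For arrays, several quantifier-free languages are known to have this property once suitable $\sy{diff}$ operators are added~\cite{BGR12,GGKN23,RR26}.

Fragments with explicit quantifiers behave less well.
Drews and Albarghouti~\cite{DA16} proved that alternation-free EPR is not closed under interpolation.
Hoenicke and Schindler~\cite{HS19} did the same for the alternation-free array property fragment~\cite{BMS06}.
Their counterexample needs a single quantifier alternation.
They observe that its interpolants lie in the almost uninterpreted fragment \AU{} of Ge and de~Moura~\cite{GdM09}, and suggest this fragment as a candidate for model checking.
This leaves two questions.
Does \AU{} contain the interpolants one needs?
And how much alternation can its finite part \FAU{} force?
In \FAU{} the variables are arranged in \emph{levels}, so that instantiation terminates.
Array properties need one level.

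We answer both questions for the integers, with quantifiers ranging over integers only.
\begin{itemize}
\item \AU{} is not closed under interpolation.
Some \FAU{} problem with two levels and one-dimensional arrays has no interpolant in \AU{} (Theorem~\ref{thm:au}).
Moreover, some pair of array properties has no interpolant that lies in \AU{} together with its negation (Theorem~\ref{thm:neg}).
This strengthens the theorem of~\cite{HS19}.
\item One more kind of guard repairs the finite part.
The resulting fragment \FAUp{} is decidable.
A problem with $n$ levels has an interpolant in \FAUp{} with $2n$ quantifier blocks, and a first-order interpolant with $n+1$ blocks (Theorem~\ref{thm:upper}).
\item Both numbers are optimal for every $n$, already for inputs in \FAU{} that share one $n$-ary function (Theorems~\ref{thm:fo} and~\ref{thm:unique}).
Staying in \FAUp{} can raise the number of blocks from $2$ to $2n$.
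If the interpolant has to keep the levels of the input, this happens even without guards and on finite tables (Theorem~\ref{thm:finite}).
\end{itemize}

Kov\'acs and Voronkov~\cite{KV17} showed that interpolants of alternation-free first-order formulas can need unboundedly many alternations.
We obtain exact values for a decidable class, and separate the cost of interpolating from the cost of remaining decidable.
Our upper bound uses Huang's idea of replacing terms by quantified variables in the order of their dependencies~\cite{Hua95}.
Related constructions exist for instantiation proofs~\cite{CH10} and for Presburger arithmetic with functions and arrays~\cite{BKRW11}.
What we add there is control of the guards and levels of the result.

\section{Notation and Basic Definitions}

All structures have domain $\Z$ and give the usual meaning to numerals, $+$, $-$, $=$, $\leq$, and multiplication and divisibility by numerals.
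Every other symbol is a \emph{free function} of some arity $k\geq 0$ and denotes an arbitrary map $\Z^k\to\Z$.
Unary free functions are called \emph{arrays}, and we write $a[t]$ for their applications.
A function is a \emph{finite table} if, for some $b$, its value does not change when its arguments are clamped to $[-b,b]$.

Formulas are kept in negation normal form, and $u<t$ stands for the literal $\lnot(t\leq u)$.
A \emph{$\Sigma_m$ sentence} is a prenex sentence with $m$ alternating, possibly empty, quantifier blocks, of which the first is existential.
The \emph{$\Pi_m$ sentences} are defined dually.
Without free functions, quantifiers can be eliminated by Cooper's method~\cite{Coo72}.

An \emph{interpolation problem} consists of sentences $A$ and $B$ that have no common model.
A free function is \emph{shared} if both mention it, and \emph{local} otherwise.
An \emph{interpolant} is a sentence over the shared functions that follows from $A$ and has no common model with $B$.

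\section{The Almost Uninterpreted Fragment}

Consider a universal sentence $F=\forall\bar x.\,\varphi$ with $\varphi$ quantifier-free.
We call a term \emph{shielded} if every occurrence of a variable in it is an immediate argument of a free function.
Thus $a[b[x]+1]$ is shielded, while $x$ and $a[x+1]$ are not.
A \emph{guard} is a literal
\[
  x<y,\qquad x<t,\qquad\text{or}\qquad t<x,
\]
where $x,y$ are variables and $t$ is shielded.
A guard of the last two forms is \emph{dependent} if $t$ contains a variable.

The sentence $F$ is \emph{almost uninterpreted}~\cite{GdM09} if each of its literals either relates shielded terms or is a guard that is not dependent.
The literal $x=t$ with $t$ ground, also allowed in~\cite{GdM09}, can be written as $t-1<x\land x<t+1$.
As in~\cite{HS19}, an arbitrary sentence belongs to a fragment if it does so after Skolemisation.
The Skolem form may also be split into clauses with disjoint variables.\footnote{Ge and de~Moura also discuss preprocessing steps and further extensions, such as offsets in array reads. These are not part of the fragment studied here.}

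An existential quantifier that yields a Skolem constant can be moved to the front.
Hence every sentence of \AU{} is equivalent to one of the form
\begin{equation}\label{eq:nf}
  \exists\bar c\ \forall x_1\exists\bar y_1\cdots\forall x_q\exists\bar y_q.\ \varphi ,
\end{equation}
in which each $x_j$ occurs only as an immediate argument of free functions and in literals $x_j<x_k$, $x_j<t$, and $t<x_j$, where $t$ has no variables besides $\bar c$.

To define the finite part, assign a \emph{level} in $\{1,\dots,n\}$ to each variable of $F$ and to each argument position of a free function.
A term \emph{occurs at level $\ell$} if it is an argument in a position of level $\ell$, or if a guard compares it with a variable of level $\ell$.
A term that occurs at level $\ell$ and is not a variable is an \emph{index term of level $\ell$}.
The assignment is a \emph{level map} if
\begin{itemize}
\item every variable that occurs at level $\ell$ has level $\ell$, and
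\item every index term of level $\ell$ contains only variables of levels below $\ell$.
\end{itemize}
The fragment \FAU{} consists of the sentences of \AU{} that have a level map.
This is the stratification condition that makes the instantiation sets of~\cite{GdM09} finite.
We define \FAUp{} in the same way, except that dependent guards are allowed.
Every Boolean combination of array properties over integer arrays can be written in \FAU{} with one level, by removing stores through case distinctions and array equalities through extensionality.

The completeness argument of~\cite{BMS06,GdM09} carries over to \FAUp, and we need it in the following form.
Let $F=\forall\bar x.\,\varphi$ be in \FAUp, let $\M$ be a structure, and let $D=(D_1,\dots,D_n)$ be a family of finite non-empty sets of integers.
An assignment \emph{into $D$} sends each variable of level $\ell$ to $D_\ell$.
The family is \emph{closed} if, under all such assignments, every index term of level $\ell$ has its value in $D_\ell$.
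Closed families can be built level by level: the lower levels determine finitely many \emph{required} points of $D_\ell$, and we may add further points at will.

Let $\pi_\ell(z)$ be the largest element of $D_\ell$ that is at most $z$, or $\min D_\ell$ if there is none.
The structure $\M^D$ interprets a free function with positions of levels $\ell_1,\dots,\ell_k$ by
\[
  f^{\M^D}(z_1,\dots,z_k)=f^{\M}(\pi_{\ell_1}(z_1),\dots,\pi_{\ell_k}(z_k)).
\]

\begin{lemma}\label{lem:proj}
If $D$ is closed and $\varphi$ holds in $\M$ under all assignments into $D$, then $\M^D\models F$.
\end{lemma}

\begin{proof}
Let $\alpha$ be any assignment, and put $\beta(x)=\pi_\ell(\alpha(x))$ for $x$ of level $\ell$.
By induction, every shielded term of $F$ has the same value in $(\M^D,\alpha)$ as in $(\M,\beta)$.
Indeed, an argument of a free function is either a variable, which is projected, or an index term, whose value lies in $D_\ell$ and is fixed by $\pi_\ell$.
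For either side of a guard at level $\ell$, the value in $(\M,\beta)$ is therefore the image under $\pi_\ell$ of the value in $(\M^D,\alpha)$.
Since $\pi_\ell(z)<\pi_\ell(z')$ implies $z<z'$, every literal that is true in $(\M,\beta)$ is true in $(\M^D,\alpha)$.
The same follows for $\varphi$.
\qed
\end{proof}

Consequently \FAUp{} is decidable.
Instantiate the variables of level $\ell$ with $0$ and with the ground instances of the index terms of level $\ell$.
The values of these finitely many terms form a closed family in every structure, so the resulting ground formula is equisatisfiable with $F$.

A dependent guard can also be traded for an auxiliary array.
For each level $\ell$, take a fresh array $\sy{t}_\ell$ and add the clause $\forall i,j.\ j<i\lor\sy{t}_\ell[i]\leq\sy{t}_\ell[j]$.
Replace every dependent guard $u<u'$ at level $\ell$ by $\sy{t}_\ell[u]<\sy{t}_\ell[u']$.
The result $F^\circ$ lies in \FAU{} and has the same levels.
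The new literal implies the old one, and the two agree when $\sy{t}_\ell$ is the identity.
So the models of $F$ are exactly the reducts of the models of $F^\circ$.
An interpolant cannot use this device, because the new arrays are not shared.

\section{Interpolation in the Almost Uninterpreted Fragment}

We give two counterexamples.
The first concerns inductiveness checks, which need an interpolant in both polarities.
The second concerns the existence of an interpolant in \AU.

\begin{example}\label{ex:limit}
The following array properties say that $\sy a$ is eventually positive and eventually non-positive.
\begin{align*}
  A&:\ \forall i.\ i<\sy k\lor \sy a[i]>0\\
  B&:\ \forall j.\ j<\sy l\lor \sy a[j]\leq 0
\end{align*}
The interpolant $\exists k\,\forall i.\ i<k\lor\sy a[i]>0$ lies in \AU.
Its negation compares a universal variable with a Skolem term that depends on it.
\end{example}

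\begin{example}\label{ex:log}
Let $\sy e$ list some resources, and let $\sy a$ be a log in which $\kappa$ records an acquisition of resource $\kappa$ and $-\kappa$ records a release.
\begin{align*}
  A:\ &\forall i,j.\ j<i\lor\sy{time}[i]\leq\sy{time}[j]\\
      {}\land{}&\forall x.\ \sy a[\sy{rel}[x]]=-\sy e[x]\\
      {}\land{}&\forall x,i.\ \sy a[i]\neq\sy e[x]\lor\sy{time}[i]<\sy{time}[\sy{rel}[x]]\\[2pt]
  B:\ &\sy a[\sy l]=\sy e[\sy k]\ \land\ \forall j.\ j<\sy l\lor\sy a[j]\neq-\sy e[\sy k]
\end{align*}
According to $A$, the time stamps are sorted and every listed resource has a release later than all its acquisitions.
According to $B$, some acquisition is never followed by a release.
Together they give $\sy{time}[\sy l]<\sy{time}[\sy{rel}[\sy k]]$, hence $\sy l<\sy{rel}[\sy k]$, and the instance $j=\sy{rel}[\sy k]$ of $B$ fails.
The conjunction lies in \FAU: give level~1 to $x$, $\sy e$, and $\sy{rel}$, and level~2 to the other variables and arrays.
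One interpolant is
\[
  \forall x\,\exists y\,\forall i.\ \sy a[y]=-\sy e[x]\land(\sy a[i]\neq\sy e[x]\lor i<y).
\]
After Skolemisation, $i<y$ is a dependent guard.
\end{example}

In both cases we show that the offending comparison cannot be avoided.
The reason is that, on arrays with few different entries, the existential quantifiers of an \AU{} sentence need to inspect only boundedly many cells.
A similar finiteness phenomenon underlies the separated fragment of Sturm, Voigt, and Weidenbach~\cite{SVW16}.

For a structure whose free functions are arrays, the \emph{letter} at $z$ is the tuple of their entries at index $z$.
Intervals may be unbounded.

\begin{lemma}\label{lem:over}
Let $I$ be a sentence of \AU{} whose free functions are arrays.
There is a number $s$ such that, for every model $\M$ of $I$, some set $G$ of at most $s$ integers has the following property.
Let $J$ be an interval disjoint from $G$ such that
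\begin{itemize}
\item $\Z\setminus J$ splits into at most $w$ intervals, each with a constant letter, and
\item $p$ letters occur in $J$, and $J$ has $2^s$ disjoint subintervals that each contain all of them.
\end{itemize}
Then there is a set $R$ of at most $s(w+2s+2^sp)^s$ integers such that $I$ stays true whenever letters in $J\setminus R$ are overwritten by letters that occur in $J$.
\end{lemma}

\begin{proof}
Take $I$ in the form~\eqref{eq:nf}.
Let $s\geq1$ bound $q$, the number of guards, and the number of array reads in $\varphi$.
Fix values for $\bar c$ and Skolem functions $\bar y_j=h_j(x_1,\dots,x_j)$ that witness $\M\models I$.
Let $G$ consist of the values of the terms $t$ in the guards $x_j<t$ and $t<x_j$.

Refine the partition of $\Z\setminus J$ so that every element of $G$ forms an interval of its own.
This gives at most $w+2s$ \emph{pieces}.
Select one point in each piece, and one position of each letter in each of the $2^s$ subintervals.
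Let $P$ be the set of selected points.
Let $R$ contain the index of every array read in $\varphi$, evaluated in $\M$ for every $\bar x\in P^q$ with $\bar y_j=h_j(x_1,\dots,x_j)$.
Then $|R|\leq s|P|^s$, as required.

Let $\M'$ arise by overwriting.
We translate values $x'_1,\dots,x'_q$ of the universal variables, one after the other, into values $x_1,\dots,x_q\in P$.
If $x'_j\notin J$, let $x_j$ be the selected point of its piece.
If $x'_j\in J$ repeats an earlier value, repeat the earlier translation.
Otherwise, assign one of the subintervals to $x'_j$, so that the assignment is strictly increasing on the values in $J$ seen so far.
Taking the middle subinterval of the relevant gap achieves this: after $i$ such steps, every gap still contains at least $2^{s-i}-1$ unused subintervals.
Let $x_j$ be the selected position in the assigned subinterval that carries the letter which $\M'$ has at $x'_j$.
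The translation has two properties.
\begin{enumerate}
\item The letter of $\M'$ at $x'_j$ is the letter of $\M$ at $x_j$.
\item If $x_j<x_k$, then $x'_j<x'_k$. For $g\in G$, if $x_j<g$ then $x'_j<g$, and if $g<x_j$ then $g<x'_j$.
\end{enumerate}

In $\M'$, keep $\bar c$ and answer $x'_1,\dots,x'_j$ with $\bar y_j=h_j(x_1,\dots,x_j)$.
By induction, every term of $\varphi$ other than a universal variable has the same value in $(\M',\bar x')$ as in $(\M,\bar x)$.
For a read at a universal variable this is Property~1.
Any other read has its index in $R$, where the two structures agree.
Guards that are true in $(\M,\bar x)$ stay true by Property~2.
Hence $\varphi$ holds in $(\M',\bar x')$, and $\M'\models I$.
\qed
\end{proof}

\begin{theorem}\label{thm:neg}
The array properties of Example~\ref{ex:limit} have no interpolant $I$ such that both $I$ and $\lnot I$ can be written as \AU{} sentences over $\sy a$.
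\end{theorem}

\begin{proof}
Let $\sy a^\M$ be $1$ at the positive odd indices and $0$ elsewhere.
Let $F$ be an \AU{} sentence over $\sy a$ that holds in $\M$.
Apply Lemma~\ref{lem:over} with $J=[z,\infty)$, where $z$ exceeds $0$ and all elements of $G$.
The set $R$ is finite.
Filling $J\setminus R$ with ones shows that $F\land A$ is satisfiable, and filling it with zeros shows that $F\land B$ is satisfiable.
So $F$ is neither an interpolant nor the negation of one.
But one of $I$ and $\lnot I$ holds in $\M$.
\qed
\end{proof}

The array property fragment is closed under negation and contained in \AU, so Theorem~\ref{thm:neg} implies the theorem of~\cite{HS19}.
This includes its version with $\sy{diff}$.
Two arrays obtained from $\sy a$ by stores differ only at store indices.
If $\sy{diff}$ is interpreted to return the least differing index in this case, and $0$ for equal arrays, it can be removed by case distinctions.

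\begin{theorem}\label{thm:au}
The two-level \FAU{} problem of Example~\ref{ex:log} has no interpolant in \AU, even if the shared arrays are restricted to finite tables.
Hence neither \AU{} nor \FAU{} is closed under interpolation.
\end{theorem}

\begin{proof}
Let $I$ be an \AU{} sentence over $\sy a$ and $\sy e$ that follows from $A$, and take $s$ from Lemma~\ref{lem:over}.
We define a structure $\M$.
Put $\sy e[z]=z$ for $1\leq z\leq s+1$, and $\sy e[z]=1$ elsewhere.
To the right of $s+1$, place adjacent intervals $J_1,\dots,J_{s+1}$.
On $J_\kappa$, let $\sy a$ spell the word
\[
  (\kappa,\,0,\,-\kappa)^{2^s}\ 0^L ,
\]
and let $\sy a$ be $0$ elsewhere.
Each set $\Z\setminus J_\kappa$ splits into at most $w$ intervals with a constant letter, where $w$ depends on $s$ but not on $L$.
Choose $L>s(w+2s+3\cdot2^s)^s$.

The sentence $A$ holds if $\sy{time}$ is the identity and $\sy{rel}[x]$ is the last position of $-\sy e[x]$ in $\sy a$.
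Thus $\M\models I$.
Since $|G|\leq s$, some $J_\kappa$ is disjoint from $G$.
Apply Lemma~\ref{lem:over} to this interval with $p=3$.
One of its $L$ trailing zeros has a position $l\notin R$.
Writing $\kappa$ into $\sy a$ at $l$ keeps $I$ true, and makes $B$ true for $\sy k=\kappa$ and $\sy l=l$.
So $I$ is not an interpolant.
In both structures, $\sy a$ and $\sy e$ are finite tables.
\qed
\end{proof}

\section{Interpolation with Dependent Guards}

For inputs in the finite fragment, dependent guards are all that is missing.
The next theorem also shows that Example~\ref{ex:log} needs both its second level and its comparison of two variables.

\begin{theorem}\label{thm:upper}
Let $(A,B)$ be an interpolation problem such that $A\land B$ lies in \FAUp{} and has a level map $\lambda$ with $n$ levels.
The following can be computed.
\begin{enumerate}
\item[(a)] A $\Sigma_{2n}$ interpolant in \FAUp{} with $n$ levels, in which the shared functions keep their levels under $\lambda$.
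It lies in \FAU{} if $A$ has no dependent guard and no guard $x<y$ above level~1.
\item[(b)] A $\Sigma_{n+1}$ interpolant and a $\Pi_{n+1}$ interpolant.
\end{enumerate}
\end{theorem}

\begin{proof}
Skolem functions are local, so we may assume that $A$ and $B$ are universal, with matrices $\varphi_A$ and $\varphi_B$.
We count $0$ as an index term of $B$ at every level.

\smallskip\noindent\emph{Names.}
By recursion on $\ell$, we define a finite non-empty set $Z_\ell$ of fresh variables, called \emph{names}.
A \emph{naming} sends variables to names of the same level.
For each index term $t$ of level $\ell$ in $A$ and each naming $\nu$ of its variables, $Z_\ell$ contains an \emph{existential} name $\langle t,\nu\rangle_\ell$.
For each index term of level $\ell$ in $B$ and each naming of its variables, $Z_\ell$ contains a separate \emph{universal} name, written in the same way.
The name $\langle t,\nu\rangle_\ell$ \emph{depends} on the names in the range of $\nu$, all of which have lower levels.
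We also take a fresh variable $v_{f,\bar z}$ for each local function $f$ of $A$ and each tuple $\bar z$ of names that matches the levels of its positions.

Let $\nu$ be a naming of the variables of $A$.
If $u$ occurs at level $\ell$ in $A$, its name is $\nu(u)$ when $u$ is a variable, and otherwise $\langle u,\nu\rangle_\ell$, with $\nu$ restricted to $u$.
For a shielded term $t$, we obtain $t^\nu$ as follows.
Take each outermost application $f(\bar u)$ of a free function, and let $\bar z$ be the names of $\bar u$.
Replace the application by $f(\bar z)$ if $f$ is shared, and by $v_{f,\bar z}$ if $f$ is local.
To obtain $\varphi_A^\nu$, replace both sides of each guard by their names, and the terms $t$ of every other literal by $t^\nu$.

\smallskip\noindent\emph{The interpolant.}
Let $\psi$ be the conjunction of the following formulas.
\begin{enumerate}
\item[(1)] $\varphi_A^\nu$, for every naming $\nu$.
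\item[(2)] $\langle t,\nu\rangle_\ell=t^\nu$, for every existential name.
\item[(3)] $\bigl(\bigwedge_{j\in H}z_j=z'_j\bigr)\rightarrow v_{f,\bar z}=v_{f,\bar z'}$, where $H$ is the set of positions at which $\bar z$ and $\bar z'$ carry different names.
This formula is included only if $z_j$ and $z'_j$ are existential for all $j\in H$.
\end{enumerate}
Universal names occur in $\psi$ only as arguments of shared functions and in translated guards.
The variables $\bar v$ occur in neither place.
Put $\psi$ into disjunctive normal form.
In each disjunct, set the translated guards aside and eliminate $\exists\bar v$ from the remaining literals, treating the terms $f(\bar z)$ as parameters.
This gives a quantifier-free $\chi$ equivalent to $\exists\bar v.\,\psi$, in which universal names still occur only in those two places.

Let $I$ be the sentence obtained from $\chi$ by quantifying each name according to its kind.
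Any order is allowed in which a name comes after those it depends on.
We show that $I$ is an interpolant.

\smallskip\noindent\emph{$A$ implies $I$.}
Let $\M\models A$.
Give each existential name $\langle t,\nu\rangle_\ell$ the value that $t$ has in $\M$ when each variable $x$ takes the value of $\nu(x)$.
Give $v_{f,\bar z}$ the value $f^\M(\bar z)$.
Then each translated term has the value of its original, so (1)--(3) hold for all values of the universal names.

\smallskip\noindent\emph{$I$ contradicts $B$.}
Suppose $\M\models I\land B$.
This time give each universal name the value of its term in $\M$.
As $I$ holds, we obtain values for all names and for $\bar v$ that satisfy $\psi$.
Let $D_\ell$ be the set of values of the names in $Z_\ell$.
For $d\in D_\ell$, choose a name $\rho_\ell(d)\in Z_\ell$ with value $d$, existential if possible.
Omitting level subscripts, interpret each local function $f$ of $A$ by $f(\bar d)=v_{f,\rho(\bar d)}$ on tuples from $D$, and arbitrarily elsewhere.
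This does not affect $B$.

Let $\alpha$ be an assignment into $D$, and let $\nu=\rho\circ\alpha$.
We claim that each shielded term $t$ of $A$ has, under $\alpha$, the value of $t^\nu$.
Consider an application $f(\bar u)$, and let $\bar z$ be the names of $\bar u$.
Each $u_j$ has the same value $d_j$ as $z_j$.
For variables this holds by the choice of $\nu$, and for other terms by induction and~(2).
This settles the case of a shared $f$.
Now let $f$ be local.
If $u_j$ is a variable, then $z_j$ is the name $\rho(d_j)$.
If not, $z_j$ is existential, and hence so is $\rho(d_j)$.
Thus (3) gives $v_{f,\bar z}=v_{f,\rho(\bar d)}$, which proves the claim.

By (1) and (2), $\varphi_A$ holds under $\alpha$, and the index terms of $A$ take their values in $D$.
So do those of $B$, by the choice of the universal names.
Lemma~\ref{lem:proj} now yields a model of $A\land B$, a contradiction.

\smallskip\noindent\emph{The prefix.}
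For (a), quantify level by level, with the existential names of each level before its universal names.
Skolemisation turns an existential name of level $\ell$ into a shielded term whose variables have lower levels.
So $I$ lies in \FAUp{} with the required levels.
Under the additional hypothesis, move the names of the ground index terms of $A$ into the first block.
Every existential name in a translated guard then becomes a Skolem constant, and no guard is dependent.

For (b), use the orders $\exists\forall$ and $\forall\exists$ on alternate levels, starting with either one.
Adjacent levels then share a block, which leaves $n+1$ blocks.
\qed
\end{proof}

\section{The Number of Quantifier Blocks}

We now show that neither bound in Theorem~\ref{thm:upper} can be lowered.
Write $\forall^\infty i.\,\varphi$ for $\exists k\,\forall i.\ i<k\lor\varphi$.

\begin{example}\label{ex:iter}
Let $\sy r$ be an $n$-ary function, $n\geq 1$. We iterate Example~\ref{ex:limit}:
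\begin{align*}
  K_n^+&:\ \forall^\infty i_1\cdots\forall^\infty i_n.\ \sy r(i_1,\dots,i_n)>0\\
  K_n^-&:\ \forall^\infty i_1\cdots\forall^\infty i_n.\ \sy r(i_1,\dots,i_n)\leq0\\
  C_n&:\ \exists l\,\forall i_1\cdots i_n.\ i_1<l\lor\dots\lor i_n<l\lor\sy r(i_1,\dots,i_n)\leq0
\end{align*}
With $i_j$ at level $j$, these sentences lie in \FAUp, and $C_n$ lies in \FAU.
The first two contradict each other, and $C_n$ implies $K_n^-$.
Let $A_n$ and $B_n$ arise from the Skolem forms of $K_n^+$ and $K_n^-$ by the translation $F\mapsto F^\circ$, with disjoint auxiliary symbols.
Then $(A_n,B_n)$ and $(A_n,C_n)$ are \FAU{} problems with $n$ levels that share only $\sy r$.
\end{example}

We measure their interpolants in the Borel hierarchy of the space $\{0,1\}^\N$.
Let $\bS_0=\bP_0$ be the class of clopen sets.
The class $\bS_{m+1}$ consists of the countable unions of $\bP_m$ sets, $\bP_{m+1}$ consists of their complements, and $\bD_m=\bS_m\cap\bP_m$.
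We use two standard facts~\cite[22.4, 22.15, 22.16]{Kec95}.
For $m\geq2$, some $\bS_m$ set is not $\bP_m$, and some two disjoint $\bS_m$ sets are not separated by any $\bD_m$ set.

Given clopen sets $U_{\bar\imath}$ for $\bar\imath\in\N^n$ and a point $z$, let $r_z(\bar\imath)=1$ if $\bar\imath\in\N^n$ and $z\in U_{\bar\imath}$, and let $r_z(\bar\imath)=0$ otherwise.
For fixed values of its variables, a quantifier-free formula reads $r_z$ finitely often, so its truth value is locally constant in $z$.
Hence
\begin{equation}\label{eq:borel}
  \{z\mid r_z\models F\}\text{ is $\bS_m$ if $F$ is $\Sigma_m$, and $\bP_m$ if $F$ is $\Pi_m$.}
\end{equation}

The conditions $K_n^+$ and $K_n^-$ describe Kat\v{e}tov's iterated Fr\'echet filter and its dual ideal.
The next lemma is classical in substance: see Debs and Saint Raymond~\cite{DSR09} for the separation of these sets, and Kreisel, Shoenfield, and Wang~\cite{KSW60} for the arithmetical version of~(b).
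We include a proof of the form we need.

\begin{lemma}\label{lem:borel}
Let $n\geq1$.
\begin{enumerate}
\item[(a)] For disjoint $\bS_{n+1}$ sets $S$ and $T$, the sets $U_{\bar\imath}$ can be chosen so that $r_z\models K_n^+$ for $z\in S$ and $r_z\models K_n^-$ for $z\in T$.
\item[(b)] For a $\bS_{2n}$ set $S$, they can be chosen so that $S=\{z\mid r_z\models K_n^+\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $S=\bigcup_{k\text{ even}}P_k$ and $T=\bigcup_{k\text{ odd}}P_k$ with $P_k\in\bP_n$.
Write each $P_k$ as a decreasing intersection of sets $P_{k,i}\in\bS_{n-1}$.
Let $V_i$ contain $z$ if there is a $k\leq i$ with $z\in P_{k,i}$ and the least such $k$ is even.
For $z\in S\cup T$ and large $i$, this least $k$ is the least $k$ with $z\in P_k$.
So points of $S$ lie in almost all $V_i$, and points of $T$ lie in only finitely many.
If $n=1$, the $V_i$ are clopen and we take $U_i=V_i$.
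If $n>1$, both $V_i$ and its complement are $\bS_n$, and induction applied to this pair gives the sets $U_{i,i_2,\dots,i_n}$.

(b) First, every $\bS_{m+1}$ set $\bigcup_jP_j$, with $P_j\in\bP_m$, is a countable \emph{disjoint} union of $\bP_m$ sets.
To see this, pass to the differences $P_j\setminus\bigcup_{i<j}P_i$.
For $m=0$ they are clopen.
For $m>0$ each is the intersection of $P_j$ with a $\bS_m$ set, which we split by induction.

Now let $S\in\bS_{m+2}$.
Its complement is $\bigcap_k\bigcup_jP_{k,j}$ with $P_{k,j}\in\bP_m$, where each union is disjoint.
For every finite sequence $\sigma=(j_0,\dots,j_k)$, put $Q_\sigma=P_{0,j_0}\cap\dots\cap P_{k,j_k}$.
A point lies in at most one $Q_\sigma$ of each length, and it lies in infinitely many exactly if it is outside $S$.
So $S$ consists of the points that lie in almost all of the complements of the $Q_\sigma$.
These complements are $\bS_m$.
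Applying this step $n$ times, starting from $\bS_{2n}$, ends with clopen sets.
\qed
\end{proof}

\begin{theorem}\label{thm:fo}
No interpolant of $(A_n,B_n)$ is equivalent both to a $\Sigma_{n+1}$ sentence and to a $\Pi_{n+1}$ sentence.
In particular, none is a Boolean combination of sentences with $n$ quantifier blocks.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:borel}(a) to disjoint $\bS_{n+1}$ sets $S,T$ that no $\bD_{n+1}$ set separates.
For an interpolant $I$, the set $\{z\mid r_z\models I\}$ contains $S$ and misses $T$.
If $I$ had both forms, this set would be $\bD_{n+1}$ by~\eqref{eq:borel}.
\qed
\end{proof}

The problem $(A_n,C_n)$ leaves much more room, since the $\Pi_2$ sentence $\lnot C_n$ is an interpolant.
Inside the decidable fragment, however, there is no choice at all.

\begin{theorem}\label{thm:unique}
Every interpolant of $(A_n,C_n)$ that lies in \FAUp, with any level map, is equivalent to $K_n^+$.
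It is therefore not equivalent to a $\Pi_{2n}$ sentence, and needs $2n$ quantifier blocks.
\end{theorem}

\begin{proof}
Let $F$ be the Skolem form of such an interpolant, and let $\ell_j$ be the level of the $j$-th position of $\sy r$.
If $\M\models F$ and $D$ is closed, then
\begin{equation}\label{eq:top}
  \sy r^\M(\max D_{\ell_1},\dots,\max D_{\ell_n})>0 .
\end{equation}
Indeed, $\M^D\models F$ by Lemma~\ref{lem:proj}, so $\M^D$ violates $C_n$.
And in $\M^D$, the function $\sy r$ takes the value in~\eqref{eq:top} whenever all its arguments are large.

Let $\sy r(\bar\imath)$ be $1$ if $i_1<\dots<i_n$, and $0$ otherwise.
This function satisfies $K_n^+$, so it extends to a model of $F$.
Choose a closed family with $\max D_1<\max D_2<\cdots$.
Then \eqref{eq:top} shows that $\ell_1<\dots<\ell_n$.

Now suppose that some model $\M$ of $F$ violates $K_n^+$.
Then there are arbitrarily large $i_1$ for which there are arbitrarily large $i_2$, and so on, such that $\sy r^\M(i_1,\dots,i_n)\leq0$.
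Build a closed family level by level.
At level $\ell_j$, add such an $i_j$ above all required points.
This is possible because $i_1,\dots,i_{j-1}$ were chosen at earlier levels.
The resulting family contradicts~\eqref{eq:top}.

So the interpolant implies $K_n^+$.
The converse holds because every model of $K_n^+$ extends to a model of $A_n$.
For the last statement, apply Lemma~\ref{lem:borel}(b) to a $\bS_{2n}$ set that is not $\bP_{2n}$, and use~\eqref{eq:borel}.
\qed
\end{proof}

For $n=1$, this shows that dependent guards do not solve the problem with negation.
If an interpolant $I$ for Example~\ref{ex:limit} and its negation were both in \FAUp, then $I$ would say that $\sy a$ is eventually positive.
By symmetry, $\lnot I$ would say that $\sy a$ is eventually non-positive.
An alternating array satisfies neither.

The last two proofs rely on the behaviour of $\sy r$ at infinity.
When the levels are prescribed, as the sorts are in stratified EPR~\cite{PLSS17}, the gap between $2$ and $2n$ needs neither infinite data nor guards.

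\begin{example}\label{ex:game}
Let $\sy r$ have arity $2n$, and give level $j$ to its positions $2j-1$ and $2j$.
\begin{align*}
  A'_n&:\ \exists y_1\forall z_1\cdots\exists y_n\forall z_n.\ \sy r(y_1,z_1,\dots,y_n,z_n)>0\\
  B'_n&:\ \exists z_1\cdots z_n\,\forall y_1\cdots y_n.\ \sy r(y_1,z_1,\dots,y_n,z_n)\leq0
\end{align*}
This is an \FAU{} problem with $n$ levels and no guards.
It has the $\Pi_2$ interpolant $\lnot B'_n$.
\end{example}

\begin{theorem}\label{thm:finite}
Let $I$ be an interpolant of $(A'_n,B'_n)$ in \FAUp{} with a level map that keeps the levels of $\sy r$.
Then no $\Pi_{2n}$ sentence agrees with $I$ on all finite tables.
\end{theorem}

\begin{proof}
Let $[N]=\{0,\dots,N-1\}$.
For $X\colon[N]^{2n}\to\{0,1\}$, let $\Sip_N(X)$ be the truth value of
\[
  \exists k_1\forall i_1\cdots\exists k_n\forall i_n.\ X(k_1,i_1,\dots,k_n,i_n)=1,
\]
with quantifiers over $[N]$.
We first show that $I$ computes this function.

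\smallskip\noindent\emph{Encoding.}
Let $F$ be the Skolem form of $I$.
There is a number $m$, depending only on $F$, such that a closed family built with one extra point per level has fewer than $m$ required points at each level.
A \emph{$j$-reply} is a map $[N]^j\to[N]$ that is non-zero on at most $m^j$ arguments.
The number of $j$-replies is polynomial in $N$.
For each level $j\leq n$, fix a decoding of integers as pairs $(k,\sigma)$, where $k\in[N]$ and $\sigma$ is a $j$-reply.
We arrange that every pair has a code in $[0,b)$, with $b$ polynomial in $N$, and that all other integers decode to $0$ and the zero map.
Define the finite table
\[
  r_X(y_1,z_1,\dots,y_n,z_n)=X\bigl(k_1,\sigma_1(k_1),\dots,k_n,\sigma_n(k_1,\dots,k_n)\bigr),
\]
where $k_j$ is the first component of $y_j$ and $\sigma_j$ is the second component of $z_j$.

If $\Sip_N(X)$ is true, the winning choices of the $k_j$ show that $r_X\models A'_n$, and so $r_X\models I$.

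If it is false, there are maps $\tau_j\colon[N]^j\to[N]$ such that
\[
  X\bigl(k_1,\tau_1(k_1),\dots,k_n,\tau_n(k_1,\dots,k_n)\bigr)=0\qquad\text{for all }\bar k .
\]
Suppose that $r_X$ extends to a model $\M$ of $F$.
We build a closed family.
At level $j\leq n$, let $E_j$ consist of $0$ and the first components of the required points, so that $|E_j|\leq m$.
Let $\sigma_j$ agree with $\tau_j$ on $E_1\times\dots\times E_j$ and vanish elsewhere.
Add a code $l_j$ of $(0,\sigma_j)$ to $D_j$.
At any higher level, add $0$.
Then $r_X(y_1,l_1,\dots,y_n,l_n)=0$ whenever $y_j\in D_j$ for all $j$.
So $\M^D$ satisfies $B'_n$, and it satisfies $F$ by Lemma~\ref{lem:proj}.
This is impossible.
Hence $r_X\models I$ if and only if $\Sip_N(X)$ is true.

\smallskip\noindent\emph{Circuits.}
Suppose that a $\Pi_{2n}$ sentence $P$ agrees with $I$ on finite tables.
We bound its quantifiers in the usual way~\cite{FR79}.
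For fixed $X$, distinguish cases by the values, $0$ or $1$, of the reads in the matrix of $P$.
A condition $r_X(\bar t)=1$ is a Boolean combination of atoms $t_j\leq c$ with $|c|\leq b$.
The matrix thus becomes an arithmetic formula whose coefficients and moduli are bounded in terms of $P$, and whose constant terms are $O(b)$.
Each step of Cooper's elimination preserves bounds of this kind, regardless of the number of atoms.
It also shows that a variable with a witness or counterexample has one of absolute value $O(b+h)$, where $h$ bounds the outer variables.
Hence each variable of $P$ may be restricted to an interval of length $O(b)$ that does not depend on $X$.

For fixed values of the variables, the matrix depends on boundedly many bits of $X$.
So $\Sip_N$ has polynomial-size circuits with $2n$ alternating layers and a conjunction on top, whose inputs are functions of boundedly many bits.

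Any circuit of this kind with a disjunction on top becomes an instance of $\Sip_N$, with $N$ polynomial, when it is unfolded into a tree.
The top gate could therefore always be switched at polynomial cost, and by duality in both directions.
Switching the lowest $2n$ layers of a deeper circuit lets us merge two layers.
By repetition, all polynomial-size circuits of constant depth would have polynomial-size equivalents of depth $2n+2$.
This contradicts Sipser's theorem~\cite{Sip83} that, for every $d$, polynomial-size circuits of unbounded fan-in and depth $d+1$ compute strictly more than those of depth $d$.
\qed
\end{proof}

\section{Conclusion}

Moving from array properties to the almost uninterpreted fragment does not restore interpolation.
A local sorted array lets a formula impose order constraints that no almost uninterpreted sentence over the shared arrays can pass on.
Dependent guards remove this obstacle for the finite fragment, although they do not give closure under negation.

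The single alternation found by Hoenicke and Schindler is the case $n=1$ of two tight bounds: $n+1$ blocks in first-order logic, and $2n$ blocks in \FAUp.
Our lower bound of $n+1$ uses functions with infinitely many relevant entries, and we have not shown it for finite tables.
We also leave open whether Theorem~\ref{thm:au} survives the addition of offsets.

\begin{thebibliography}{99}

\bibitem{BMS06}
A.~R. Bradley, Z.~Manna, and H.~B. Sipma.
What's decidable about arrays?
In \emph{VMCAI}, 2006.

\bibitem{BKRW11}
A.~Brillout, D.~Kroening, P.~R\"ummer, and T.~Wahl.
Beyond quantifier-free interpolation in extensions of Presburger arithmetic.
In \emph{VMCAI}, 2011. Extended version: arXiv:1011.1036.

\bibitem{BGR12}
R.~Bruttomesso, S.~Ghilardi, and S.~Ranise.
Quantifier-free interpolation of a theory of arrays.
\emph{Logical Methods in Computer Science}, 8(2), 2012.

\bibitem{CH10}
J.~Christ and J.~Hoenicke.
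Instantiation-based interpolation for quantified formulae.
In \emph{Decision Procedures in Software, Hardware and Bioware}, Dagstuhl Seminar Proceedings, 2010.

\bibitem{Coo72}
D.~C. Cooper.
Theorem proving in arithmetic without multiplication.
\emph{Machine Intelligence}, 7, 1972.

\bibitem{DSR09}
G.~Debs and J.~Saint Raymond.
Filter descriptive classes of Borel functions.
\emph{Fundamenta Mathematicae}, 204, 2009.

\bibitem{DA16}
S.~Drews and A.~Albarghouthi.
Effectively propositional interpolants.
In \emph{CAV}, 2016.

\bibitem{FR79}
J.~Ferrante and C.~W. Rackoff.
\emph{The Computational Complexity of Logical Theories}.
Springer, 1979.

\bibitem{GdM09}
Y.~Ge and L.~de~Moura.
Complete instantiation for quantified formulas in satisfiability modulo theories.
In \emph{CAV}, 2009.

\bibitem{GGKN23}
S.~Ghilardi, A.~Gianola, D.~Kapur, and C.~Naso.
General interpolation and strong amalgamation for contiguous arrays.
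arXiv:2204.11771, 2022.

\bibitem{HS19}
J.~Hoenicke and T.~Schindler.
Interpolation and the array property fragment.
arXiv:1904.11381, 2019.

\bibitem{Hua95}
G.~Huang.
Constructing Craig interpolation formulas.
In \emph{COCOON}, 1995.

\bibitem{Kec95}
A.~S. Kechris.
\emph{Classical Descriptive Set Theory}.
Springer, 1995.

\bibitem{KV17}
L.~Kov\'acs and A.~Voronkov.
First-order interpolation and interpolating proof systems.
In \emph{LPAR}, 2017.

\bibitem{KSW60}
G.~Kreisel, J.~Shoenfield, and H.~Wang.
Number theoretic concepts and recursive well-orderings.
\emph{Archiv f\"ur mathematische Logik und Grundlagenforschung}, 5, 1960.

\bibitem{McM06}
K.~L. McMillan.
Lazy abstraction with interpolants.
In \emph{CAV}, 2006.

\bibitem{PLSS17}
O.~Padon, G.~Losa, M.~Sagiv, and S.~Shoham.
Paxos made EPR: decidable reasoning about distributed protocols.
In \emph{OOPSLA}, 2017. arXiv:1710.07191.

\bibitem{RR26}
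R.~Raya and C.~Ringeissen.
Towards quantifier-free interpolation in array languages with unbounded data specifications.
arXiv:2607.05126, 2026.

\bibitem{Sip83}
M.~Sipser.
Borel sets and circuit complexity.
In \emph{STOC}, 1983.

\bibitem{SVW16}
T.~Sturm, M.~Voigt, and C.~Weidenbach.
Deciding first-order satisfiability when universal and existential variables are separated.
In \emph{LICS}, 2016. arXiv:1511.08999.

\end{thebibliography}

\end{document}
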